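# Gradient domination for tempering: log-Sobolev inequalities and the price of a fixed schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive tempering is a normalized gradient descent of the Kullback–Leibler (KL) divergence in the Fisher–Rao geometry. It measures one number, the variance of the log-weights, and uses it both to pace itself and to stop. We ask when this number controls the distance to the target. Over all densities, it is known that it never does. We prove that, over densities of bounded curvature, it does so if and only if the target satisfies a log-Sobolev inequality, the condition that governs Langevin dynamics. The best dimension-free constant, divided by the curvature bound, converges exactly to the log-Sobolev constant. We then use gradient domination to compute how much adaptivity saves for a Gaussian initial distribution and a strongly log-concave target. One explicit schedule, chosen in advance, is within a factor $\Omega\le 1+\log\kappa$ of the best schedule for every target, where $\kappa$ is the condition number of the pair. We give the optimal $\Omega$ exactly; it does not depend on the dimension.

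## 1 Introduction

Many algorithms for sampling from a distribution $\pi$ are descent methods for $\mathrm{KL}(\cdot|\pi)$. Langevin dynamics follow its gradient in the Wasserstein geometry (Jordan et al., 1998). Their analysis rests on *gradient domination*: the objective is at most a constant times the squared norm of its gradient. In that geometry, this property is the log-Sobolev inequality (LSI) for $\pi$ (Otto and Villani, 2000).

Tempering, which underlies sequential Monte Carlo samplers (SMC; Del Moral et al., 2006), descends the same objective in the Fisher–Rao geometry. Chopin, Crucinio and Korba (2024) identify its iterates with entropic mirror descent, and obtain a convergence rate that requires no LSI. They also derive an adaptive rule for the temperatures. On Gaussian examples this rule produces schedules of very different shapes, and they conclude that adaptivity is essential.

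In terms of step sizes, their rule divides by the norm of the Fisher–Rao gradient and stops once that norm is small. This suggests a question: **when does the gradient that adaptive tempering measures tell how far it is from the target?** Carrillo et al. (2024) show that, over all densities, Fisher–Rao gradient domination fails for every $\pi$. However, tempering does not visit all densities, since its iterates inherit the curvature bounds of the two endpoints.

In this paper we answer the question for densities of bounded curvature. Gradient domination holds on this class exactly when $\pi$ satisfies an LSI, and its dimension-free constant determines the log-Sobolev constant (Theorem 1). No log-concavity is assumed. The condition that tempering avoids in its convergence rate is therefore the one it needs in order to assess its own progress.

When the gradient and the objective are comparable, the gradient also becomes predictable, which limits the benefit of measuring it. For a Gaussian initial distribution and strongly log-concave targets, we describe all the shapes that the adaptive schedule can take (Proposition 2). We then find the optimal non-adaptive schedule and its exact overhead (Theorem 2).

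Section 2 recalls the optimization view of tempering. Section 3 relates gradient domination to the LSI, and Section 4 treats fixed schedules. Section 5 discusses earlier work. The proofs are in the appendices.

## 2 Tempering as a normalized gradient descent

**Notations.** A probability density $\mu=e^{-U}$ is *regular* if $U$ is $C^2$, its Hessian is bounded, and $\mu$ has a finite fourth moment. We write $\mathcal S_L$ for the regular densities, in any dimension, with $\nabla^2U\preceq L\,\mathrm{Id}$. The target $\pi=e^{-V}$ on $\mathbb R^d$ and the initial distribution $\mu_0$ are always regular. We set
$$
\mathcal V(\mu|\pi)=\mathrm{Var}_\mu\Big[\log\frac\mu\pi\Big],\qquad 
\mathcal J(\mu|\pi)=\mathbb E_\mu\Big|\nabla\log\frac\mu\pi\Big|^2 .
$$
These are the squared norms of the gradient of $\mathrm{KL}(\cdot|\pi)$ in the Fisher–Rao and Wasserstein geometries respectively. The log-Sobolev constant $C_{\rm LS}(\pi)\in(0,\infty]$ is the least $C$ such that $\mathrm{KL}(\nu|\pi)\le\frac C2\mathcal J(\nu|\pi)$ for all $\nu$. By the usual approximation, it suffices to test $\nu\propto e^h\pi$ with $h\in C_c^\infty$.

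The tempering path is $\mu_\lambda\propto\mu_0^{1-\lambda}\pi^\lambda$, for $\lambda\in[0,1]$. It is an exponential family with statistic $s=\log(\pi/\mu_0)$ and continuous Fisher information $I(\lambda)=\mathrm{Var}_{\mu_\lambda}[s]$. For all $\lambda,\lambda'\in[0,1]$,
$$
\mathrm{KL}(\mu_\lambda|\mu_{\lambda'})=\int_\lambda^{\lambda'}(\lambda'-u)I(u)\,du,
\qquad 
\mathcal V(\mu_\lambda|\mu_{\lambda'})=(\lambda'-\lambda)^2I(\lambda). \tag{1}
$$

A schedule $0=\lambda_0<\dots<\lambda_T=1$ corresponds to mirror descent with step sizes $\gamma_n=(\lambda_n-\lambda_{n-1})/(1-\lambda_{n-1})$. For a tolerance $\beta>0$, Chopin et al. (2024) propose the increments $\lambda_n-\lambda_{n-1}=\sqrt{\beta/I(\lambda_{n-1})}$, capped at $\lambda_n=1$. By (1), this reads
$$
\gamma_n=\min\Big\{1,\sqrt{\beta/\mathcal V(\mu_{\lambda_{n-1}}|\pi)}\Big\}. \tag{2}
$$

## 3 Gradient domination and the log-Sobolev inequality

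We study the inequality
$$
\mathrm{KL}(\mu|\pi)\le\frac C2\,\mathcal V(\mu|\pi). \tag{3}
$$
Some restriction on $\mu$ is needed: if $\mu$ is $\pi$ conditioned on a set, the right-hand side vanishes. We only bound the curvature of $\mu$ from above.

Even under this restriction, (3) cannot be deduced from the LSI by comparing the two gradients. For $\mu\propto\pi\exp(\varepsilon^2\cos(x_1/\varepsilon))$, the curvature stays bounded and $\mathcal V\le\varepsilon^4$, whereas $\mathcal J$ is of order $\varepsilon^2$.

To obtain a dimension-free constant, we allow targets made of i.i.d. copies of $\pi$.

**Definition 1.** $C_{\rm FR}(\pi,L)\in[1,\infty]$ is the least $C\ge1$ such that $\mathrm{KL}(\mu|\pi^{\otimes m})\le\frac C2\mathcal V(\mu|\pi^{\otimes m})$ for all $m\ge1$ and all $\mu\in\mathcal S_L$ on $\mathbb R^{md}$.

**Theorem 1.** *Let $\pi=e^{-V}$ be regular, with $M=\sup_x\|\nabla^2V(x)\|_{\rm op}$, and let $L>0$.*

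*(i) Inequality (3) holds for all $\mu\in\mathcal S_L$ on $\mathbb R^d$, with some finite $C$, if and only if $C_{\rm LS}(\pi)<\infty$.*

*(ii) We have $C_{\rm FR}(\pi,L)\le3(L+2M)\,C_{\rm LS}(\pi)$. If $L>5M$, we also have*
$$C_{\rm FR}(\pi,L)\ge\tfrac3{32}(L-5M)\,C_{\rm LS}(\pi).$$

*(iii) Whether or not $C_{\rm LS}(\pi)$ is finite,*
$$
\lim_{L\to\infty}\frac{C_{\rm FR}(\pi,L)}{L}=C_{\rm LS}(\pi).
$$

The proof is in Appendix B. The upper bound reduces to the strongly log-concave case by conditioning on a noisy observation. For the lower bounds, we apply (3) along a tempering path on $\mathbb R^{md}$ whose free energy converges to the value of one Wasserstein proximal step.

### 3.1 The strongly log-concave case

Both of our theorems use the following comparison, proved in Appendix A.

**Proposition 1.** *Let $\mu=e^{-U}$ be regular.*

*(a) If $\nabla^2U\preceq L\,\mathrm{Id}$ and $\nabla^2V\succeq\alpha\,\mathrm{Id}$ with $0<\alpha\le L$, then $\mathrm{KL}(\mu|\pi)\le\frac{L}{2\alpha}\mathcal V(\mu|\pi)$.*

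*(b) If $\nabla^2U\succeq\alpha\,\mathrm{Id}$ with $0<\alpha\le1$, and $\mathsf g=\mathcal N(0,\mathrm{Id})$, then $\mathrm{KL}(\mu|\mathsf g)\ge\frac\alpha2\mathcal V(\mu|\mathsf g)$.*

Both constants are attained in the limit by Gaussians whose means move apart.

### 3.2 Consequences for adaptive rules

**Corollary 1.** *Let $\mu_0\in\mathcal S_L$ with $L\ge M$, and suppose $C:=9L\,C_{\rm LS}(\pi)<\infty$.*

*(i) The step sizes (2) satisfy $\mathrm{KL}(\mu_{\lambda_{n-1}}|\pi)\le C\beta/(2\gamma_n^2)$. In particular, the last step starts from a distribution with $\mathrm{KL}(\cdot|\pi)\le C\beta/2$.*

*(ii) Suppose instead that $\lambda_n$ is the largest $\lambda\le1$ with $\mathrm{KL}(\mu_{\lambda_{n-1}}|\mu_\lambda)\le\beta/2$. Then the number of steps is at most $1+C\sqrt{2I(0)/\beta}$.*

The rule in (ii) is the KL variant considered by Chopin et al. (2024). Its length is bounded through $I(0)$, a variance under the initial distribution. The proof, in Appendix C, needs no functional inequality for the intermediate distributions. This matters because their constants can be far worse than those of the endpoints (Chehab et al., 2025).

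## 4 The price of a fixed schedule

From now on $\mu_0=\mathcal N(0,\mathrm{Id})$; an affine change of variables covers any Gaussian. For $0<\alpha\le1\le L$, let $\mathcal C_d(\alpha,L)$ be the set of targets on $\mathbb R^d$ with $\alpha\,\mathrm{Id}\preceq\nabla^2V\preceq L\,\mathrm{Id}$. Their modes are unrestricted. We write
$$
\kappa=L/\alpha,\qquad a_\lambda=1-\lambda+\lambda\alpha,\qquad b_\lambda=1-\lambda+\lambda L .
$$

### 4.1 Which tempering sequences can occur

In continuous time, the adaptive schedule solves $\dot\lambda=c\,I(\lambda)^{-1/2}$. Its shape is thus determined by $\sqrt I$ up to a constant factor. For a function $p$ with values in $[\alpha,L]$, put
$$
H_p(\lambda)=1-\lambda+\lambda p(\lambda),\qquad 
q_p(\lambda)=\exp\int_0^\lambda\frac{1-p}{H_p},\qquad 
\sigma_p=\frac{q_p}{\sqrt{H_p}} .
$$

**Proposition 2.** *For every $\pi\in\mathcal C_d(\alpha,L)$ there is a continuous $p:(0,1]\to[\alpha,L]$ such that $\sqrt I=\sqrt{I(0)}\,\sigma_p$. Conversely, for every $d\ge1$ and every continuous $p:[0,1]\to[\alpha,L]$, there are targets $\pi_R\in\mathcal C_d(\alpha,L)$ for which $\sqrt I/R\to\sigma_p$ uniformly as $R\to\infty$.*

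The targets $\pi_R$ differ from $\mu_0$ in one coordinate only. So the dimension affects the number of steps, but creates no new shapes.

### 4.2 The optimal fixed schedule

**Definition 2.** A schedule is *admissible* for $\pi$ if, at every step,
$$
\mathrm{KL}(\mu_{\lambda_{n-1}}|\mu_{\lambda_n})+\mathrm{KL}(\mu_{\lambda_n}|\mu_{\lambda_{n-1}})\le\beta .
$$
Consider all targets in $\mathcal C_d(\alpha,L)$ that have an admissible schedule with $T$ steps. We denote by $N(T)$ the least number of steps of a single schedule that is admissible for all of them.

To second order in the increment, this criterion agrees with the usual $\chi^2$ criterion (Chopin et al., 2024, Proposition 2). The ratio $N(T)/T$ compares a fixed schedule with an oracle that knows the target. Define
$$
v(\lambda)=\frac{2\lambda a_\lambda}{1+\sqrt{a_\lambda}}+\frac{2(1-\lambda)\sqrt{a_\lambda b_\lambda}}{L+\sqrt{Lb_\lambda}},
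\qquad 
\Omega=\int_0^1\frac{d\lambda}{v(\lambda)} . \tag{4}
$$

**Theorem 2.** *For all $d\ge1$, $\beta>0$ and $0<\alpha\le1\le L$,*
$$
N(T)\le\lceil\Omega\,(T+2)\rceil\quad\text{for all }T\ge1,\qquad\text{and}\qquad\lim_{T\to\infty}\frac{N(T)}T=\Omega .
$$
*The upper bound is achieved by the schedule with equal increments of $\int_0^\lambda du/v(u)$. Moreover, $\frac14\log\kappa\le\Omega\le1+\log\kappa$.*

Proposition 2 and Theorem 2 are proved in Appendix D.

### 4.3 Examples

The optimal speed $v$ lies between $a_\lambda b_\lambda/L$ and four times that value. The equation $\dot\lambda=c\,a_\lambda b_\lambda$ gives:

- exponential growth when $\alpha=1<L$;
- a negative exponential when $\alpha<1=L$;
- a linear schedule when $\alpha=L=1$;
- a logistic curve otherwise.

These are the four shapes found by Chopin et al. (2024) for Gaussian targets. Their experiments have curvatures between $10^{-2}$ and $10^2$. For that range $\Omega<9.3$, and this covers all non-Gaussian targets in the class, in every dimension.

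**Remark 1.** The Gaussian initial distribution matters. If both endpoints are only required to have curvature in $[1,\kappa]$, the corresponding ratio can be at least $\sqrt\kappa/8$ in the limit, already in dimension one (Appendix D.4).

## 5 Related work

**Functional inequalities in the Fisher–Rao geometry.** Carrillo et al. (2024) characterize the $f$-divergences that satisfy gradient domination over all densities. The KL is not one of them. Lu et al. (2023) prove decay of the KL under a pointwise lower bound on $\mu/\pi$, an assumption that deteriorates when one takes products. Theorem 1 keeps the KL, restricts $\mu$ in a way that is preserved by products and by tempering, and gives a necessary and sufficient condition on $\pi$.

**The variance of the log-weights.** Dehaene (2019) uses $\mathcal V/2$ as a proxy for the KL error of Laplace approximations, with remainders that depend on the dimension. W.-K. Chen (2023) proves that $\lambda^{-1}\log\mathbb E_{\mathsf g}e^{\lambda F}$ is convex when $F$ is convex. Differentiating twice gives the cases of Proposition 1 with a standard Gaussian reference and constant $1/2$. Fernández-Unzueta et al. (2025) give related comparisons of Rényi divergences. Our proof of Proposition 1 combines the transport argument of Cordero-Erausquin (2002) with the $L^2$ method used by Cordero-Erausquin et al. (2004).

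**Characterizations of the LSI.** Conditioning on a noisy observation comes from the analysis of the proximal sampler (Y. Chen et al., 2022). The idea of testing a dimension-free inequality on the Wasserstein distance of the empirical measure is due to Gozlan (2009). Gozlan et al. (2011) restrict the LSI itself to semiconvex functions and obtain Talagrand's inequality. Chewi and Stromme (2024) identify a low-temperature limit of $C_{\rm LS}$ with the Euclidean gradient domination constant of $V$. Theorem 1(iii) recovers $C_{\rm LS}$ at a fixed temperature.

**Adaptive and fixed schedules.** For discrete partition functions, Štefankovič et al. (2009) show that adaptivity shortens schedules almost quadratically. For log-concave targets, explicit schedules with worst-case guarantees in the dimension are well developed; see Le Fay et al. (2026) and Kook and Vempala (2026). Such guarantees do not compare a schedule with the best one for the target at hand. Geometric spacing is known to be optimal for special families, including Gaussians (Behrens et al., 2012). We know of no earlier target-by-target comparison over a nonparametric log-concave class.

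## 6 Conclusions

On densities of bounded curvature, gradient domination of the KL holds in the Fisher–Rao geometry for exactly the same regular targets as in the Wasserstein geometry. For a Gaussian initial distribution and strongly log-concave targets, it limits the gain from adaptivity to an explicit factor of order $1+\log\kappa$.

All statements concern the exact tempering iterates. We have not analyzed particle estimates of $I(\lambda)$ or the cost of the Markov kernels. The fixed schedule also needs the bounds $\alpha,L$ and a step budget.

## Impact statement

This work is theoretical. It may help users of SMC decide when a small variance of the log-weights is evidence of convergence, and when temperatures can be chosen before a run.

## References

Bakry, D., Barthe, F., Cattiaux, P., and Guillin, A. (2008). A simple proof of the Poincaré inequality for a large class of probability measures including the log-concave case. *Electron. Commun. Probab.*, 13.

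Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Behrens, G., Friel, N., and Hurn, M. (2012). Tuning tempered transitions. *Stat. Comput.*, 22.

Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214.

Carrillo, J. A., Chen, Y., Huang, D. Z., Huang, J., and Wei, D. (2024). Fisher–Rao gradient flow: geodesic convexity and functional inequalities. arXiv:2407.15693.

Chehab, O., Korba, A., Stromme, A., and Vacher, A. (2025). Provable convergence and limitations of geometric tempering for Langevin dynamics. *ICLR*.

Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.

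Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*, 361.

Chewi, S. and Stromme, A. (2024). The ballistic limit of the log-Sobolev constant equals the Polyak–Łojasiewicz constant. Preprint.

Chopin, N., Crucinio, F. R., and Korba, A. (2024). A connection between tempering and entropic mirror descent. *ICML*. arXiv:2310.11914.

Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 161.

Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214.

Dehaene, G. (2019). A deterministic and computable Bernstein–von Mises theorem. arXiv:1904.02505.

Del Moral, P., Doucet, A., and Jasra, A. (2006). Sequential Monte Carlo samplers. *J. R. Stat. Soc. B*, 68.

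Fernández-Unzueta, M., Melbourne, J., and Palafox-Castillo, G. (2025). On convex functions of Gaussian variables. arXiv:2510.06676.

Gozlan, N. (2009). A characterization of dimension free concentration in terms of transportation inequalities. *Ann. Probab.*, 37.

Gozlan, N., Roberto, C., and Samson, P.-M. (2011). A new characterization of Talagrand's transport-entropy inequalities and applications. *Ann. Probab.*, 39.

Jordan, R., Kinderlehrer, D., and Otto, F. (1998). The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 29.

Klartag, B. and Ordentlich, O. (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.

Kook, Y. and Vempala, S. (2026). Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start. arXiv:2609.15884.

Kusuoka, S. and Stroock, D. (1985). Some boundedness properties of certain stationary diffusion semigroups. *J. Funct. Anal.*, 60.

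Le Fay, Y., Chopin, N., and Vihola, M. (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

Lu, Y., Slepčev, D., and Wang, L. (2023). Birth–death dynamics for sampling: global convergence, approximations and their asymptotics. *Nonlinearity*, 36.

McCann, R. (1997). A convexity principle for interacting gases. *Adv. Math.*, 128.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173.

Štefankovič, D., Vempala, S., and Vigoda, E. (2009). Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM*, 56.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

## A Proof of Proposition 1

### A.1 Preliminaries

Let $\mu=e^{-U}$ be regular. For a Lipschitz vector field $w$, put $\delta w=\langle\nabla U,w\rangle-\operatorname{div}w$. If $g$ is $C^1$ and $\nabla g$ grows at most linearly, then
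$$
\mathbb E_\mu[g\,\delta w]=\mathbb E_\mu\langle\nabla g,w\rangle,\qquad 
\mathbb E_\mu(\delta w)^2=\mathbb E_\mu\big[\operatorname{tr}((Dw)^2)+\langle\nabla^2U\,w,w\rangle\big]. \tag{5}
$$
In particular, $\mathbb E_\mu\delta w=0$.

For $w\in C_c^\infty$, the first identity is an integration by parts. The second follows from the first and from $\partial_j\delta w=(\nabla^2U\,w)_j+\delta(\partial_jw)$. A Lipschitz $w$ is handled by cutting off and mollifying with uniformly bounded Lipschitz constants. The fourth moment then justifies dominated convergence.

We use Caffarelli's (2000) contraction theorem in the following form (see also Chewi and Pooladian, 2023). *If $\nabla^2U_1\preceq L\,\mathrm{Id}$ and $\nabla^2U_2\succeq\alpha\,\mathrm{Id}$, the Brenier map $S$ from the probability density $e^{-U_1}$ to $e^{-U_2}$ is $\sqrt{L/\alpha}$-Lipschitz.* Almost everywhere, $DS$ is symmetric positive definite and $U_2(S)=U_1+\log\det DS$ (McCann, 1997).

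Let $\phi(t)=t-1-\log t=\int_1^t\frac{u-1}u\,du$. Then $(t-1)^2\le2\max(1,t)\phi(t)$. So, if $0\prec A\preceq\kappa\,\mathrm{Id}$ and $\kappa\ge1$,
$$
\|A-\mathrm{Id}\|_{\rm HS}^2\le2\kappa\operatorname{tr}\phi(A). \tag{6}
$$

### A.2 Proof of (a)

Let $S$ be the Brenier map from $\mu$ to $\pi$. Put $A=DS$, $w(x)=x-S(x)$, $f=V-U$ and $\kappa=L/\alpha$. By strong convexity,
$$
\langle\nabla V,w\rangle\ge V-V(S)+\tfrac\alpha2|w|^2=f-\log\det A+\tfrac\alpha2|w|^2 .
$$
Set $\mathcal R=\mathbb E_\mu[\operatorname{tr}\phi(A)+\frac\alpha2|w|^2]$. It is finite because $\log\det A=V(S)-U$ is integrable. By (5),
$$
\mathbb E_\mu[f\,\delta w]=\mathbb E_\mu\langle\nabla V,w\rangle-\mathbb E_\mu\operatorname{tr}(\mathrm{Id}-A)\ge\mathrm{KL}(\mu|\pi)+\mathcal R .
$$
Since $A\preceq\sqrt\kappa\,\mathrm{Id}$, (5) and (6) give
$$
\mathbb E_\mu(\delta w)^2\le\mathbb E_\mu\big[\|A-\mathrm{Id}\|_{\rm HS}^2+L|w|^2\big]\le2\kappa\mathcal R .
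$$
As $\delta w$ is centered, the Cauchy–Schwarz inequality yields
$$
\mathrm{KL}(\mu|\pi)+\mathcal R\le\sqrt{2\kappa\mathcal R\,\mathcal V(\mu|\pi)}\le\mathcal R+\tfrac\kappa2\mathcal V(\mu|\pi).\qquad\square
$$

### A.3 Proof of (b)

Now let $S$ be the Brenier map from $\mathsf g$ to $\mu$. Let $Z\sim\mathsf g$, $X=S(Z)$, $A=DS(Z)\preceq\alpha^{-1/2}\mathrm{Id}$ and $f=\log(\mu/\mathsf g)$. Gaussian integration by parts gives
$$
\mathrm{KL}(\mu|\mathsf g)=\mathbb E\big[\tfrac12|X|^2-\tfrac12|Z|^2-\log\det A\big]=\mathbb E\big[\tfrac12|X-Z|^2+\operatorname{tr}\phi(A)\big].
$$
For $u\in C_c^\infty$, it also gives $\mathbb E\langle Z,\nabla u(X)\rangle=\mathbb E\operatorname{tr}(A\nabla^2u(X))$. Hence, by (5) and (6),
$$
\begin{aligned}
\mathbb E_\mu[f\,\delta\nabla u]
&=\mathbb E\big[\langle X,\nabla u(X)\rangle-\Delta u(X)\big]\\
&=\mathbb E\langle X-Z,\nabla u(X)\rangle+\mathbb E\operatorname{tr}\big((A-\mathrm{Id})\nabla^2u(X)\big)\\
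&\le\Big(\mathbb E\big[\alpha^{-1}|X-Z|^2+\|A-\mathrm{Id}\|_{\rm HS}^2\big]\Big)^{1/2}\Big(\mathbb E_\mu\big[\alpha|\nabla u|^2+\|\nabla^2u\|_{\rm HS}^2\big]\Big)^{1/2}\\
&\le\big(2\,\mathrm{KL}(\mu|\mathsf g)/\alpha\big)^{1/2}\,\|\delta\nabla u\|_{L^2(\mu)} .
\end{aligned}
$$
The functions $\delta\nabla u$ are dense in the centered subspace of $L^2(\mu)$ (Cordero-Erausquin et al., 2004). Therefore $\mathrm{Var}_\mu f\le2\,\mathrm{KL}(\mu|\mathsf g)/\alpha$. $\square$

## B Proof of Theorem 1

### B.1 Upper bounds

Assume $C_{\rm LS}=C_{\rm LS}(\pi)<\infty$. We use the contraction of the KL under the heat flow (Y. Chen et al., 2022; Klartag and Ordentlich, 2024):
$$
\mathrm{KL}\big(\mu*\mathcal N(0,t\,\mathrm{Id})\,\big|\,\pi*\mathcal N(0,t\,\mathrm{Id})\big)\le\frac{C_{\rm LS}}{C_{\rm LS}+t}\,\mathrm{KL}(\mu|\pi). \tag{7}
$$

Fix $\mu\in\mathcal S_L$ and $r>M$. Let $X\sim\mu$ and $Y=X+Z/\sqrt r$, where $Z\sim\mathsf g$ is independent of $X$. Write $\mu^y\propto\mu\,e^{-r|x-y|^2/2}$ for the law of $X$ given $Y=y$, and define $\pi^y$ in the same way. The chain rule for the KL and (7) with $t=1/r$ give
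$$
\mathrm{KL}(\mu|\pi)\le(1+rC_{\rm LS})\,\mathbb E\,\mathrm{KL}(\mu^Y|\pi^Y).
$$

The curvature of $\mu^y$ is at most $L+r$, and that of $\pi^y$ is at least $r-M$. Moreover, $\log(\mu^y/\pi^y)$ differs from $f=\log(\mu/\pi)$ by a constant. By Proposition 1(a),
$$
\mathbb E\,\mathrm{KL}(\mu^Y|\pi^Y)\le\frac{L+r}{2(r-M)}\,\mathbb E\,\mathrm{Var}[f(X)\mid Y]\le\frac{L+r}{2(r-M)}\,\mathcal V(\mu|\pi).
$$
Neither $M$ nor $C_{\rm LS}$ changes when $\pi$ is replaced by $\pi^{\otimes m}$. Thus
$$
C_{\rm FR}(\pi,L)\le(1+rC_{\rm LS})\frac{L+r}{r-M}. \tag{8}
$$
Letting $L\to\infty$ and then $r\to\infty$ gives $\limsup_L C_{\rm FR}(\pi,L)/L\le C_{\rm LS}$.

The LSI implies the Poincaré inequality with the same constant. So (5) gives
$$
1=\mathrm{Cov}_\pi(x_1,\partial_1V)^2\le\mathrm{Var}_\pi(x_1)\,\mathbb E_\pi\partial_{11}V\le C_{\rm LS}M .
$$
Taking $r=2M$ in (8) now proves the upper bound in (ii), and with it the "if" part of (i).

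### B.2 A mean-field tempering path

Fix $\nu\propto e^h\pi$ with $0\ne h\in C_c^\infty$. Put $k=\mathrm{KL}(\nu|\pi)>0$ and $j=\mathcal J(\nu|\pi)>0$, so that $C_{\rm LS}=\sup_\nu2k/j$. For $\theta>0$, define
$$
\Phi(\theta)=\inf_\rho\Big\{\mathrm{KL}(\rho|\pi)+\frac\theta2W_2^2(\rho,\nu)\Big\},\qquad K(\theta)=\Phi(\theta)-\theta\,\Phi'(\theta).
$$
Here $\rho$ ranges over probability measures with a finite second moment. The function $\Phi$ is concave, nondecreasing and at most $k$, and $\Phi'$ denotes its left derivative.

**Lemma 1.** *If $C=C_{\rm FR}(\pi,L)<\infty$ and $0<\theta_1<\theta_2\le L-M$, then*
$$K(\theta_1)\le(\theta_1/\theta_2)^{2/C}K(\theta_2).$$

*Proof.* For $x\in\mathbb R^{md}$, let $\hat x=\frac1m\sum_i\delta_{x_i}$ and $D(x)=\frac m2W_2^2(\hat x,\nu)$. The couplings of $\hat x$ and $\nu$ are the measures $\frac1m\sum_i\delta_{x_i}\otimes\nu_i$, where the probability measures $\nu_i$ average to $\nu$. Therefore
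$$
D(x)=\tfrac12|x|^2-c(x),\qquad c(x)=\sup_{(\nu_i)}\sum_i\Big\langle x_i,\int y\,d\nu_i\Big\rangle-\frac m2\int|y|^2d\nu .
$$
The function $c$ is convex. It is Lipschitz because $\sum_i|\int y\,d\nu_i|^2\le m\int|y|^2d\nu$.

Consider the path $Q_\theta\propto e^{-\theta D}\pi^{\otimes m}$, and set
$$
\Phi_m(\theta)=-\frac1m\log\int e^{-\theta D}d\pi^{\otimes m},\qquad K_m=\Phi_m-\theta\Phi_m' .
$$
Differentiating shows that
$$
\mathrm{KL}(Q_\theta|\pi^{\otimes m})=mK_m(\theta),\qquad\mathcal V(Q_\theta|\pi^{\otimes m})=m\theta K_m'(\theta).
$$

Mollifications of $c$ are convex, have bounded Hessians, and converge to $c$ uniformly. For $\theta\le L-M$, the corresponding versions of $Q_\theta$ belong to $\mathcal S_L$. Their values of $\mathrm{KL}$ and $\mathcal V$ converge by bounded convergence, since $D\ge0$. So $K_m\le\frac C2\theta K_m'$, which means that $\theta^{-2/C}K_m(\theta)$ is nondecreasing on $(0,L-M]$.

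It remains to let $m\to\infty$. By the Gibbs variational principle,
$$
m\Phi_m(\theta)=\inf_Q\{\mathrm{KL}(Q|\pi^{\otimes m})+\theta\,\mathbb E_QD\}.
$$
Let $\bar Q=\mathbb E_Q\hat x$ be the average marginal of $Q$. Superadditivity and convexity of the KL give $\mathrm{KL}(Q|\pi^{\otimes m})\ge m\,\mathrm{KL}(\bar Q|\pi)$. Convexity of $W_2^2(\cdot,\nu)$ gives $\mathbb E_QD\ge\frac m2W_2^2(\bar Q,\nu)$. Hence $\Phi_m\ge\Phi$.

Conversely, for $Q=\rho^{\otimes m}$ we have $\mathbb E_QW_2^2(\hat x,\rho)\to0$. So $\limsup_m\Phi_m\le\Phi$.

The concave functions $\Phi_m$ thus converge to $\Phi$. Their derivatives converge wherever $\Phi$ is differentiable, which proves the claim at such points. Left continuity of $K$ extends it to all points. $\square$

**Lemma 2.** *For $\theta>M$, we have $\Phi(\theta)\ge k-\frac j{2(\theta-M)}$. As $\theta\to\infty$,*
$$K(\theta)=k-j/\theta+O(\theta^{-3/2}).$$

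*Proof.* Since $\nabla^2V\succeq-M\,\mathrm{Id}$, the HWI inequality (Villani, 2009, Corollary 20.13) states that
$$
k\le\mathrm{KL}(\rho|\pi)+\sqrt j\,W_2(\rho,\nu)+\tfrac M2W_2^2(\rho,\nu).
$$
Minimizing over the value of $W_2(\rho,\nu)$ gives the first claim.

For small $t$, let $\rho_t$ be the image of $\nu$ under $x\mapsto x-t\nabla h(x)$. Then $W_2^2(\rho_t,\nu)\le t^2j$. By a change of variables and (5),
$$
\begin{aligned}
\mathrm{KL}(\rho_t|\pi)&=k+\mathbb E_\nu\big[V(x-t\nabla h)-V(x)-\log\det(\mathrm{Id}-t\nabla^2h)\big]\\
&=k+t\,\mathbb E_\nu\big[\Delta h-\langle\nabla V,\nabla h\rangle\big]+O(t^2)=k-tj+O(t^2).
\end{aligned}
$$
Taking $t=1/\theta$ and using the first claim, we get $\Phi(\theta)=k-j/(2\theta)+O(\theta^{-2})$.

By concavity, $\Phi'(\theta)$ lies between the difference quotients with increments $\pm\sqrt\theta$. Both equal $j/(2\theta^2)+O(\theta^{-5/2})$, and the expansion of $K$ follows. $\square$

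### B.3 Lower bounds in (ii) and (iii)

Put $\Theta=L-M$. There is nothing to prove when $C=C_{\rm FR}(\pi,L)$ is infinite, so assume it is finite.

Let $L>5M$. Concavity and Lemma 2 give
$$
K(\Theta/2)\ge2\Phi(\Theta/4)-\Phi(\Theta/2)\ge k-\frac{4j}{L-5M}.
$$
Since $K\le k$, Lemma 1 gives $K(\Theta/2)\le4^{-1/C}k$. As $C\ge1$, we have $1-4^{-1/C}\ge\frac3{4C}$. Therefore
$$
C\ge\frac3{32}(L-5M)\,\frac{2k}j .
$$
Taking the supremum over $\nu$ proves (ii).

For (iii), fix $z\in(0,1)$ and apply Lemma 1 with $\theta_1=z\Theta$ and $\theta_2=\Theta$. By Lemma 2, as $L\to\infty$,
$$
\frac2C\log\frac1z\le\log\frac{K(\Theta)}{K(z\Theta)}=\frac j{k\Theta}\Big(\frac1z-1\Big)+O(\Theta^{-3/2}).
$$
Hence
$$
\liminf_{L\to\infty}\frac{C_{\rm FR}(\pi,L)}L\ge\frac{2k}j\cdot\frac{\log(1/z)}{1/z-1}.
$$
Let $z\to1$ and take the supremum over $\nu$. Together with B.1, this proves (iii).

### B.4 The "only if" part of (i)

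The constants $c_i>0$ below may depend on $d,M,L$ and $C$. Take $\mu=\mathcal N(x,L^{-1}\mathrm{Id})$. Taylor's formula gives $\mathrm{KL}(\mu|\pi)\ge V(x)-c_1$. The Gaussian Poincaré inequality gives $\mathcal V(\mu|\pi)\le2|\nabla V(x)|^2/L+c_2$. So (3) implies
$$
V\le c_3|\nabla V|^2+c_4 . \tag{9}
$$
This is a criterion of the type of Kusuoka and Stroock (1985). We check that it implies the LSI.

By Jensen's inequality, the unit ball centered at $x$ has $\pi$-mass at least $c_5e^{-V(x)}$. Hence $V\to\infty$ at infinity, and (9) shows that $\frac12|\nabla V|^2-\Delta V\to\infty$. This condition implies a Poincaré inequality (Bakry et al., 2008).

Next, let $\nu=e^{-U}\propto e^h\pi$ with $h\in C_c^\infty$. By (5),
$$
\mathcal J(\nu|\pi)\ge\mathbb E_\nu|\nabla U|^2+\mathbb E_\nu|\nabla V|^2-2Md .
$$
The Euclidean LSI gives $-\mathbb E_\nu U\le\frac12\mathbb E_\nu|\nabla U|^2$. Combining these bounds with (9),
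$$
\mathrm{KL}(\nu|\pi)=\mathbb E_\nu[V-U]\le c_6\,\mathcal J(\nu|\pi)+c_7 .
$$
Such a defective LSI, together with a Poincaré inequality, implies an LSI (Bakry et al., 2014, Proposition 5.1.3). $\square$

## C Proof of Corollary 1

Every $\mu_\lambda$ belongs to $\mathcal S_L$. By Theorem 1(ii), inequality (3) holds along the path with $C=9LC_{\rm LS}\ge1$. Part (i) follows because (2) implies $\mathcal V(\mu_{\lambda_{n-1}}|\pi)\le\beta/\gamma_n^2$.

For (ii), let $F(\lambda)=\mathrm{KL}(\mu_\lambda|\pi)$, $F_n=F(\lambda_n)$ and $e_n=\sqrt{F_{n-1}}-\sqrt{F_n}$. By (1) and (3), $-(1-\lambda)F'\ge2F/C$. Integrating,
$$
\sqrt{F_n}\le(1-\gamma_n)^{1/C}\sqrt{F_{n-1}}\le(1-\gamma_n/C)\sqrt{F_{n-1}},
$$
so $\gamma_n\sqrt{F_{n-1}}\le Ce_n$.

On the $n$-th interval we have $\lambda_n-u\le\gamma_n(1-u)$. Each step with $\lambda_n<1$ therefore satisfies
$$
\frac\beta2=\int_{\lambda_{n-1}}^{\lambda_n}(\lambda_n-u)I(u)\,du\le\gamma_n(F_{n-1}-F_n)\le2\gamma_n\sqrt{F_{n-1}}\,e_n\le2Ce_n^2 .
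$$
Since $\sum_ne_n\le\sqrt{F_0}\le\sqrt{CI(0)/2}$, there are at most $C\sqrt{2I(0)/\beta}$ such steps. $\square$

## D Proofs of Proposition 2 and Theorem 2

The case $\pi=\mu_0$ is trivial, so we assume $I>0$.

### D.1 Proof of Proposition 2

Let $E(\lambda)=\mathrm{KL}(\mu_\lambda|\mu_0)=\int_0^\lambda uI(u)\,du$. The curvature of $\mu_\lambda$ lies in $[a_\lambda,b_\lambda]$. Applying both parts of Proposition 1 with reference $\mu_0$ gives, for $\lambda>0$,
$$
H(\lambda):=\frac{2E(\lambda)}{\lambda^2I(\lambda)}\in[a_\lambda,b_\lambda].
$$
So $H=H_p$ for a continuous $p:(0,1]\to[\alpha,L]$. The function $q=\sqrt{2E}/\lambda$ satisfies
$$
q(0+)=\sqrt{I(0)},\qquad\frac{q'}q=\frac1\lambda\Big(\frac1H-1\Big)=\frac{1-p}H,\qquad\sqrt I=\frac q{\sqrt H}. \tag{10}
$$
This proves the first claim.

Conversely, given $p$, put $y_\lambda=\lambda q_p(\lambda)$. Its derivative in $\lambda$ is $q_p/H_p>0$, so we can define $G$ on $[0,y_1]$ by
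$$G'(y_\lambda)=-(1-\lambda)q_p(\lambda).$$
Differentiating gives $G''(y_\lambda)=p(\lambda)$. Extend $G$ to $\mathbb R$ by keeping $G''$ constant on each side, and take
$$
V_R(x)=R^2G(x_1/R)+\tfrac12\sum_{i\ge2}x_i^2+\text{const}.
$$
Then $\pi_R=e^{-V_R}$ belongs to $\mathcal C_d(\alpha,L)$.

By construction, $y_\lambda$ minimizes $(1-\lambda)y^2/2+\lambda G(y)$. Under $\mu_\lambda$, the variable $\xi=x_1-Ry_\lambda$ therefore has a potential minimized at $0$, with second derivative
$$1-\lambda+\lambda G''(y_\lambda+\xi/R)\in[\alpha,L].$$
As $R\to\infty$, this tends to $H_p(\lambda)$, uniformly in $\lambda$ and locally uniformly in $\xi$. The lower bound $\alpha$ provides Gaussian domination. So $\mathrm{Var}\,\xi\to1/H_p(\lambda)$ uniformly, and $\mathbb E\xi^4$ stays bounded.

Finally, $y_\lambda-G'(y_\lambda)=q_p(\lambda)$, which gives
$$
s/R=\text{const}+q_p(\lambda)\,\xi+O(\xi^2/R).
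$$
Hence $I/R^2\to q_p^2/H_p$ uniformly. $\square$

### D.2 Upper bound in Theorem 2

Let $\ell=\int_0^1\sqrt I$. Dropping the subscript $\lambda$, define
$$
P=a\int_0^\lambda a_u^{-3/2}du=\frac{2\lambda\sqrt a}{1+\sqrt a},\qquad 
Q=b\int_\lambda^1b_u^{-3/2}du=\frac{2(1-\lambda)\sqrt b}{L+\sqrt{Lb}} .
$$
Then $v=\sqrt a\,(P+Q)$.

**Lemma 3.** *For all $\pi\in\mathcal C_d(\alpha,L)$ and $\lambda\in[0,1]$, we have $v(\lambda)\sqrt{I(\lambda)}\le\ell$.*

*Proof.* By continuity we may take $\lambda>0$. From (10) and $H\le b$, the product $qb$ is nondecreasing. For $u\ge\lambda$, this gives $\sqrt{I(u)}\ge q(\lambda)b_\lambda b_u^{-3/2}$. So $\int_\lambda^1\sqrt I\ge qQ$.

For the other part of the path, note that $P'=a^{-1/2}-\frac P\lambda(\frac1a-1)$. Using (10),
$$
\frac{\sqrt I-(qP)'}q=\Big(\frac1{\sqrt a}-\frac1{\sqrt H}\Big)\Big[\frac P\lambda\Big(\frac1{\sqrt a}+\frac1{\sqrt H}\Big)-1\Big].
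$$
Both factors are nonnegative, because $H\ge a$ and $P/\lambda\ge\sqrt a$. So $\int_0^\lambda\sqrt I\ge qP$.

Adding the two bounds and using $q=\sqrt{HI}\ge\sqrt{aI}$ proves the lemma. $\square$

We also need $|v'|\le4$. This follows from
$$
(\sqrt a\,P)'=3\sqrt a-2\in[-2,1],\qquad Q'=b^{-1/2}-2L^{-1/2}\in[-1,1],
$$
together with $Q\le1-\lambda\le a$, which gives $|(\sqrt a)'|\,Q\le\frac12$.

By (1), the symmetrized KL across an interval $B$ equals $|B|\int_BI$. The Cauchy–Schwarz inequality gives
$$
|B|\int_BI\ge\Big(\int_B\sqrt I\Big)^2. \tag{11}
$$
Hence a target with an admissible $T$-step schedule has $\ell\le T\sqrt\beta$.

Now take $N\ge\Omega(T+2)$ intervals $B$ with $\int_B1/v=\Omega/N$. On each of them,
$$
\frac{\max v}{\min v}\le\exp\int_B\frac{|v'|}v\le e^{4\Omega/N}.
$$
We have $|B|\le(\max v)\,\Omega/N$ and $\int_Bv^{-2}\le\Omega/(N\min v)$. With $z=2/(T+2)$, Lemma 3 therefore gives
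$$
|B|\int_BI\le\ell^2|B|\int_Bv^{-2}\le\Big(\frac{\ell\,\Omega}N\Big)^2e^{4\Omega/N}\le\beta(1-z)^2e^{2z}\le\beta .
$$
This proves $N(T)\le\lceil\Omega(T+2)\rceil$.

Finally, (4) and the inequalities $1-\lambda\le a\le1\le b\le L$ give
$$
\frac{ab}L=\lambda a+\frac{(1-\lambda)a}L\le v\le2\lambda a+\frac{2(1-\lambda)\sqrt{ab}}L\le\frac{4ab}L .
$$
Since $(\log(b/a))'=(L-\alpha)/(ab)$, we have
$$\int_0^1\frac L{ab}=\frac{\kappa\log\kappa}{\kappa-1},$$
read as $1$ when $\kappa=1$. This number lies between $\log\kappa$ and $1+\log\kappa$, and the stated bounds on $\Omega$ follow.

### D.3 Lower bound in Theorem 2

Write $\bar\sigma_p=\sigma_p/\int_0^1\sigma_p$, and fix $\varepsilon\in(0,1)$.

For $\tau\in[0,1]$, take $p=\alpha$ on $[0,\tau]$ and $p=L$ on $(\tau,1]$. Every inequality in the proof of Lemma 3 is then an equality at $\lambda=\tau$, so $\bar\sigma_p(\tau)v(\tau)=1$. Smoothing the jump to the right of $\tau$ gives a continuous $p$ with $\bar\sigma_p\,v>1-\varepsilon$ near $\tau$.

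By compactness, we obtain finitely many positive continuous profiles $\bar\sigma_1,\dots,\bar\sigma_r$ and a number $\eta>0$ with the following property: on every interval of length at most $\eta$, some profile satisfies $\bar\sigma_i>(1-\varepsilon)/v$ throughout.

By Proposition 2, there are targets $\pi_{i,T}\in\mathcal C_d(\alpha,L)$ such that, uniformly on $[0,1]$,
$$
\sqrt{I_{i,T}}=(1+o(1))(1-\varepsilon)\,T\sqrt\beta\;\bar\sigma_i\qquad(T\to\infty).
$$
Consider the $T$-step schedule with equal increments of $\int\bar\sigma_i$. By uniform continuity, each of its steps has symmetrized KL equal to $(1+o(1))(1-\varepsilon)^2\beta$. It is thus admissible for $\pi_{i,T}$ when $T$ is large.

Now take a schedule that is admissible for all these targets. Its intervals have length $O(1/T)$, hence at most $\eta$ for large $T$. On each interval $B$, inequality (11) applied to a suitable target gives
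$$
1\ge(1-o(1))(1-\varepsilon)^2\,T\int_B\frac1v .
$$
Summing over $B$ yields $\liminf_TN(T)/T\ge(1-\varepsilon)^2\Omega$. Letting $\varepsilon\to0$ completes the proof. $\square$

### D.4 Proof of Remark 1

Choose $G\in C^2(\mathbb R)$ with $1\le G''\le\kappa$, such that $G''=1$ where $G'=1$, and $G''=\kappa$ where $|G'-1|\ge\kappa^{-1/2}$. Take
$$
\mu_0\propto e^{-R^2G(x/R)},\qquad\pi_c\propto\mu_0\,e^{cRx},\qquad c\in[1,2].
$$
As in D.1, $\sqrt I/R$ converges uniformly to $\sigma_c(\lambda)=c/\sqrt{G''(y)}$, where $G'(y)=c\lambda$.

We have $\int_0^1\sigma_c\le4/\sqrt\kappa$, so each target needs at most $(4+o(1))R/\sqrt{\kappa\beta}$ steps. On the other hand, $\sigma_{1/\tau}(\tau)\ge1$ for every $\tau\in[\frac12,1]$. The covering argument of D.3 then shows that a common schedule needs at least $(\frac12-o(1))R/\sqrt\beta$ steps. The ratio of these two bounds tends to $\sqrt\kappa/8$. $\square$
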